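\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\FR}{\operatorname{FR}}
\newcommand{\Safe}{\operatorname{Safe}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\qh}{q_{\mathrm{halt}}}
\newcommand{\ain}{a_{\mathrm{in}}}
\newcommand{\ah}{a_{\mathrm{halt}}}
\newcommand{\dz}[1]{\|#1\|_{\Z}}

\title{Fail-Safe Reachability Is Undecidable for $C^0$-Generic Continuous-Time Control Systems in Dimension at Least Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

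\begin{document}
\maketitle

\begin{abstract}
Noncomputability of reachability on a compact state space is usually blamed on finely tuned models. We show that this explanation fails for fail-safe reachability, where the system must remain safe even if its input is switched off at an arbitrary moment. Consider Lipschitz continuous-time control systems on a cube of dimension at least five whose unforced flow points into the cube. For every system in a set that is open and dense in the uniform norm, the halting problem reduces to fail-safe reachability with constraints given by finite unions of rational boxes. The answers do not change when the system and the constraints are slightly perturbed. We also treat discrete time, where the input may be only partly applied at the step in which it fails. There we find a $C^2$-open set of six-dimensional systems in which every computable system has a noncomputable fail-safe reachable set, for a single initial point and an unsafe half-space.
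\end{abstract}

\section{Introduction}

The reachable set of a dynamical system is noncomputable in general, and much work has gone into explaining why this should not matter in practice. The usual explanation is that a system can only simulate a Turing machine if its equations hold exactly. It is supported by many results showing that robust reachability problems are decidable, for example \cite{franzle,asarin,bournez}. Collins \cite{collins05,collins07} identified the relevant condition as chain reachable robustness: the closure of the reachable set should equal the chain reachable set.

Fitzsimmons and Liu \cite{FL} showed that this condition is very restrictive when it is imposed at every point of a compact space, since it then rules out unstable fixed points and unstable cycles. Such cycles are common and survive perturbation. This leaves a gap in the belief, recorded in \cite{FL}, that only artificial systems have noncomputable reachable sets. Can ordinary unstable cycles cause noncomputability that no small change of the model removes? If so, how common is it?

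For the simplest reachability question the belief is correct. Neumann \cite{neumann} gave an algorithm that decides whether an orbit of a continuous map leaves a closed set whenever the answer is stable under perturbation, and he showed that such instances are dense. Gra\c{c}a and Zhong \cite{GZ} found basins of attraction that remain noncomputable under perturbation, but their state space is unbounded, and they suggest that compactness plays a decisive role. The robust undecidability results of Henzinger and Raskin \cite{HR} perturb the timing of trajectories and keep the automaton fixed. Cotler and Rezchikov \cite{CR} proved that structurally stable diffeomorphisms cannot robustly simulate a universal machine in their sense, and conjectured the same for generic smooth systems.

In this work we study reachability under a standard safety requirement. A trajectory is \emph{fail-safe}, or passively safe, if the system would avoid the unsafe set forever should its input be lost at any moment. This requirement is used, for example, in spacecraft rendezvous \cite{breger,aguilar}. Our main result, Theorem~\ref{thm:generic}, concerns Lipschitz continuous-time systems on a cube of dimension $n\geq5$ whose unforced flow points inward. It states that fail-safe reachability is undecidable for \emph{every} system in a set that is \emph{open and dense} in the uniform norm. The constraint sets are the input to the decision problem, and the instances we use keep their answers under small perturbations of both the system and the sets. The open dense set is described by explicit sign conditions, which hold for two fully actuated oscillators with unstable limit cycles together with one stable mode.

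In Theorem~\ref{thm:generic} the system is typical and the constraints are designed. Theorem~\ref{thm:discrete} reverses these roles, in the discrete-time setting of \cite{FL} and allowing the failing input to be partly applied. The initial set is a point and the unsafe set is a half-space. For every computable system in a $C^2$-open set of six-dimensional systems, the closure of the fail-safe reachable set is noncomputable. To our knowledge, persistent noncomputability of fail-safe reachability has not been shown before.

The mechanism is as follows. A state near an unstable cycle turns many times before it leaves. If an obstacle blocks one exit angle, the safe states form a spiral corridor. Moving once around this corridor changes the number of remaining turns by one, whatever the coefficients of the system are. An unstable cycle is therefore a counter that model error cannot corrupt. The possibility of failure plays the role of the player who checks a simulation in undecidability proofs for timed games \cite{BBR}. The other borrowed tools are Minsky's counter machines \cite{minsky}, Post's observation that deterministic computations may be run in both directions \cite{post}, and Browder's theorem on continua of fixed points \cite{browder}.

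Section~\ref{sec:prelim} contains definitions and background. In Section~\ref{sec:maze} we encode a counter machine as a maze. Sections~\ref{sec:cont} and~\ref{sec:disc} treat continuous and discrete time.

\section{Preliminaries}\label{sec:prelim}

We write $\ball_\eta(x)$ for the open Euclidean ball and $S_\eta=\bigcup_{x\in S}\ball_\eta(x)$. For $t$ in $\R$ or $\R/\Z$, $\dz t$ is the distance from $t$ to the integers. The set $\N$ contains $0$.

In continuous time, let $X=[-4,4]^n$ and $U=[-1,1]^m$ with $m\geq1$. The dynamics are
\begin{equation}\label{eq:ode}
\dot x=f(x,u),\qquad u(t)\in U,
\end{equation}
with measurable inputs. Let $\mathcal S$ be the set of continuous $f:X\times U\to\R^n$ that are Lipschitz in $x$, uniformly in $u$, and whose \emph{passive} field $g=f(\cdot,0)$ points strictly inward on every face of $X$. We give $\mathcal S$ the uniform norm. The flow of $g$ is denoted by $\varphi_t$, $t\geq0$.

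\begin{definition}
A \emph{specification} is a quadruple $(\Omega,D,C,T)$ of subsets of $\R^n$ with $\Omega\subseteq\inte X$. They are the operating region, the unsafe set, the initial set and the target. Let
\[
\Safe(D)=\{x\in X:\varphi_t(x)\notin D\text{ for all }t\geq0\}.
\]
The \emph{fail-safe reachable set} $\FR[f;\Omega,D,C]$ consists of the endpoints of the solutions of \eqref{eq:ode} that start in $C$ and lie in $\Omega\cap\Safe(D)$. The specification is \emph{solvable} for $f$ if this set meets $T$.
\end{definition}

\begin{definition}
A specification is \emph{rational} if its four sets are finite unions of closed boxes with rational vertices. An \emph{$\eta$-variant} of a specification is a specification obtained by replacing each of its sets $S$ by any set $S'$ with
\[
\{x:\ball_\eta(x)\subseteq S\}\subseteq S'\subseteq S_\eta .
\]
A system and a specification form a \emph{stable instance} if, for some $\eta>0$, solvability is the same for all systems within $\eta$ of the given one and all $\eta$-variants.
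\end{definition}

In discrete time, $X$ and $U$ are cubes centered at the origin, $f:X\times U\to X$ is continuous, and $x_{k+1}=f(x_k,u_k)$. Again $g=f(\cdot,0)$, and $\Safe(D)$ is the set of $x$ with $g^k(x)\notin D$ for all $k\geq0$. When the actuator fails, it delivers an unknown fraction of the current input and nothing afterwards.

\begin{definition}
The step from $x$ to $f(x,u)$ is \emph{fail-safe} if $f(x,su)\in\Safe(D)$ for all $s\in[0,1]$. The set $\FR[f;D,x_0]$ consists of the points that can be reached from $x_0$ by finitely many fail-safe steps.
\end{definition}

We write $\FR$ when the data are understood.

\subsection{Computability}

A \emph{name} of $f$ is a sequence of polynomial maps with rational coefficients, the $k$-th being uniformly within $2^{-k}$ of $f$. A name of a nonempty compact set is a sequence of finite sets of rational points, the $k$-th being within Hausdorff distance $2^{-k}$ of it. An object is \emph{computable} if it has a computable name. The passive flow can be computed from a name of $f$ and a Lipschitz constant by Euler's method. Algorithms that concern one fixed $f$ may have such constants built in.

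A condition on the points of a set $Q$ is \emph{semi-decidable} if an algorithm lists rational open balls whose union meets $Q$ exactly where the condition holds. Strict inequalities between computable functions are of this kind. Let $H\subseteq\N$ be the halting set.

\begin{lem}\label{lem:oracle}
Let $Q$ be a closed rational box, possibly degenerate, and let $G_k\subseteq Q$ for $k\in\N$. Suppose that $x\notin G_k$ is semi-decidable on $Q$ from $k$ and a name of $f$. If $R$ is a nonempty compact set such that
\[
k\in H\iff R\cap G_k\neq\emptyset,
\]
then $H$ is decidable from a name of $f$ and a name of $R$.
\end{lem}

\begin{proof}
List the balls that certify $x\notin G_k$ and those that certify $x\notin R$. By compactness, $k\notin H$ if and only if finitely many of them cover $Q$, and this can be detected. Run this search in parallel with an enumeration of $H$.
\end{proof}

\subsection{Counter Machines}

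A \emph{machine} $M$ is a finite directed graph whose vertices are called states. Two distinct states $\qin$ and $\qh$ are marked. Each edge is either an addition, with label $d\in\{(\pm1,0),(0,\pm1)\}$, or a zero test of a counter $i\in\{1,2\}$, with label $d=0$. A \emph{configuration} is a pair $(q,\nu)$ with $q$ a state and $\nu\in\N^2$. An edge from $q$ to $q'$ gives a step from $(q,\nu)$ to $(q',\nu+d)$ if $\nu+d\in\N^2$ and, for a zero test of counter $i$, $\nu_i=0$.

We require that at most one edge applies to each configuration and that no edge leaves $\qh$. The machine \emph{accepts} $\nu$ if its run from $(\qin,\nu)$ reaches $(\qh,0)$. Two configurations are \emph{linked} if they are joined by a finite sequence of steps, each taken forwards or backwards.

\begin{prop}\label{prop:machines}
\begin{enumerate}
\item There is a machine $M_*$ that accepts $(2^k,0)$ if and only if $k\in H$.
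\item From $k$ one can compute a machine $M_k$ that accepts $0$ if and only if $k\in H$.
\item A machine accepts $\nu$ if and only if $(\qin,\nu)$ is linked to $(\qh,0)$.
\end{enumerate}
\end{prop}

\begin{proof}
Item (1) is Minsky's theorem \cite[Chapter 14]{minsky}, with instructions added to empty the counters before halting. For item (2), precede $M_*$ by $2^k$ additions. For item (3), the run from a configuration reaches $(\qh,0)$ if and only if the run from its successor does. So this property is shared by linked configurations.
\end{proof}

\section{Counters as Winding Numbers}\label{sec:maze}

This section involves no dynamics. We write points of $\R^5=\C\times\C\times\R$ as $(p_1,p_2,z)$, with $p_i=r_ie^{2\pi\ii\theta_i}$, and put $r=(r_1,r_2)$ and $\theta=(\theta_1,\theta_2)$.

Let $M$ be a machine. We draw its graph in the three-manifold $(\R/\Z)^2\times(-\frac12,\frac12)$, with coordinates $(\theta,z)$. Place each state $q$ at $(0,z_q)$, where the $z_q$ are distinct rationals and $z_{\qh}=0$. Draw an edge $e$ with label $d$ as a rational piecewise linear path
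\begin{equation}\label{eq:edge}
s\mapsto\bigl(-sd+\beta_e(s),\ \zeta_e(s)\bigr),\qquad 0\leq s\leq1,
\end{equation}
between its two states, where $\beta_e(0)=\beta_e(1)=0$ and $|\beta_e(s)|_\infty\leq\frac1{10}$. By general position in dimension three, this can be done so that the graph is embedded. Such a drawing can be found from $M$ by exhaustive search.

Cut every edge at $s=\frac14$ and $s=\frac34$. This divides the graph into closed \emph{pieces}: a \emph{star} around each state and a \emph{middle} for each edge. The \emph{maze} $K\subseteq\R^5$ is the union, over all pieces $P$, of the sets
\[
\{(\theta,z)\in P,\ r\in[1,2]^2\},
\]
with the further restriction $r_i=2$ when $P$ is the middle of a zero test of counter $i$. The maze is compact. It contains
\[
\ah=(2,2,0),\qquad \ain=(2,2,z_{\qin}),\qquad Q=\{\theta=0,\ z=z_{\qin},\ r\in[1,2]^2\}.
\]

In the next two lemmas, the reader should think of $w_i$ as the number of turns that oscillator $i$ would make before reaching $r_i=2$. Then $\theta_i+w_i$ is its exit angle. The first lemma says that a path which avoids the exit angle $\frac12$ has to obey the machine. We give $[0,\infty]$ its usual compact topology.

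\begin{lem}\label{lem:sound}
From $M$ and a rational $\epsilon>0$ one can compute a rational $\eta\in(0,\epsilon/2]$ with the following property. Let $x:[0,1]\to K_\eta$ and $w=(w_1,w_2):[0,1]\to[0,\infty]^2$ be continuous, let $\nu\in\N^2$, and suppose that for $i=1,2$:
\begin{enumerate}
\item $\theta_i(x(t))+w_i(t)\not\equiv\frac12\pmod 1$ whenever $w_i(t)<\infty$;
\item $w_i(t)\leq\frac1{10}$ whenever $r_i(x(t))\geq2-\epsilon$;
\item $x(0)\in\ball_\eta(\ah)$, $x(1)\in Q_\eta$, and $|w_i(1)-\nu_i|\leq\frac1{10}$.
\end{enumerate}
Then $M$ accepts $\nu$.
\end{lem}

\begin{proof}
Lift the drawing to $\R^2\times\R$ by the covering $(\xi,z)\mapsto(-\xi\bmod1,z)$. The lifted vertices are the points $(\nu',z_q)$ with $\nu'\in\Z^2$. By \eqref{eq:edge}, a lift of an edge from $q$ to $q'$ has $\xi=\nu'+sd-\beta_e(s)$, and it joins $(\nu',z_q)$ to $(\nu'+d,z_{q'})$. Two distinct lifted pieces meet only if one is the middle of a lifted edge and the other is the star at one of its ends.

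By periodicity, we can compute a rational $\delta\in(0,\frac1{10}]$ such that disjoint lifted pieces are more than $2\delta$ apart. Put $\eta=\min\{\epsilon,\delta\}/2$. Since $r_i\geq1$ on $K$, moving a point of $K$ by less than $\eta$ moves $(\theta,z)$ by less than $\delta$.

Let $\xi(t)$ be the continuous lift of $-\theta(x(t))$ with $|\xi(0)|<\delta$. The function $w_i-\xi_i$ is continuous with values in $(-\infty,\infty]$. It starts in $[-\frac15,\frac15]$ by items (2) and (3), and it never equals $\pm\frac12$ by item (1). Hence
\begin{equation}\label{eq:track}
|w_i(t)-\xi_i(t)|<\tfrac12\qquad\text{for all }t.
\end{equation}

Say that $t$ \emph{belongs} to a lifted piece if $(\xi(t),z(x(t)))$ is at distance less than $\delta$ from it and, when the piece is the middle of a zero test of counter $i$, also $r_i(x(t))>2-\epsilon$. The times belonging to a lifted piece form an open subset of $[0,1]$. These subsets cover $[0,1]$, because $x(t)\in K_\eta$. Two lifted pieces that share a time must meet.

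Time $0$ belongs to the star at $(0,z_{\qh})$. Time $1$ belongs to the star at $(\nu',z_{\qin})$ for an integer vector $\nu'$ within $\delta$ of $\xi(1)$. By \eqref{eq:track} and item (3), $|\nu'-\nu|_\infty<1$, so $\nu'=\nu$. Since $[0,1]$ is connected, these two stars are joined by a finite sequence of lifted pieces in which consecutive pieces are distinct and share a time. Stars and middles alternate in this sequence, so it describes a walk in the lifted graph.

We check that the walk consists of steps of $M$, taken forwards or backwards. If $t$ belongs to the star at $(\nu',z_q)$, then \eqref{eq:track} and $w_i\geq0$ give
\[
\nu_i'\geq\xi_i(t)-\tfrac14-\tfrac1{10}-\delta>-1,
\]
so $\nu'\in\N^2$. If $t$ belongs to the middle of a zero test of counter $i$ lifted at $\nu'$, then $w_i(t)\leq\frac1{10}$ by item (2). Therefore
\[
|\nu_i'|\leq|\xi_i(t)|+\tfrac1{10}+\delta<\tfrac45,
\]
so $\nu_i'=0$. Thus $(\qin,\nu)$ is linked to $(\qh,0)$, and Proposition~\ref{prop:machines} applies.
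\end{proof}

For the converse we cannot assume that $w$ is monotone or injective in $r$, since small perturbations in the uniform norm destroy these properties. We use Browder's theorem \cite{browder,solan} instead: if $B$ is a compact box and $\Phi:[0,1]\times B\to B$ is continuous, then $\{(s,r):\Phi(s,r)=r\}$ has a connected component that meets both $s=0$ and $s=1$.

\begin{lem}\label{lem:complete}
Let $w_1,w_2$ be continuous functions from $\{r\in[1,2]^2,\ |z|\leq\frac12\}\subseteq\R^5$ to $[0,\infty]$. Suppose that $w_i=\infty$ where $r_i=1$, and that $w_i=0$ exactly where $r_i=2$. Put
\begin{equation}\label{eq:fibre}
F_\nu=\{x\in Q:w(x)=\nu\}.
\end{equation}
If $M$ accepts $\nu$, then there is a compact connected set $Z\subseteq K$ that contains $\ah$, meets $F_\nu$, and on which $w_i<\infty$ and $\dz{\theta_i+w_i}\leq\frac1{10}$ for $i=1,2$.
\end{lem}

\begin{proof}
Concatenate the paths \eqref{eq:edge} along the accepting run, and interpolate the counter values linearly on each edge. After rescaling the parameter we have continuous functions $\theta(s)$, $z(s)$ and $c(s)\in[0,\infty)^2$ on $[0,1]$ with
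\[
c(0)=\nu,\qquad c(1)=0,\qquad \dz{\theta_i(s)+c_i(s)}\leq\tfrac1{10}.
\]
For $r\in[1,2]^2$, let $x(s,r)$ be the point with coordinates $r,\theta(s),z(s)$, and put
\[
h_i(s,r)=\frac1{1+w_i(x(s,r))}-\frac1{1+c_i(s)}.
\]
This function is continuous, negative at $r_i=1$, and nonnegative at $r_i=2$. Let $\Phi_i(s,r)$ be the point of $[1,2]$ nearest to $r_i-h_i(s,r)$. These signs show that $\Phi(s,r)=r$ exactly when $w(x(s,r))=c(s)$.

Let $Z$ be the image under $x(\cdot,\cdot)$ of the component given by Browder's theorem. Along a zero test of counter $i$ we have $c_i(s)=0$, which forces $r_i=2$. Hence $Z\subseteq K$. A solution with $s=0$ gives a point of $F_\nu$, and a solution with $s=1$ gives $\ah$. The remaining claims follow from $w=c(s)$.
\end{proof}

\section{Generic Undecidability in Continuous Time}\label{sec:cont}

Let $n\geq5$. We write points of $\R^n$ as $(p_1,p_2,z,z')$ with $z'\in\R^{n-5}$ and identify $\R^5$ with $\{z'=0\}$. Lemma~\ref{lem:sound} remains true with neighborhoods taken in $\R^n$, by projecting the path. Let
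\[
N=\{r_1\leq3,\ r_2\leq3,\ z^2+|z'|^2\leq1\}.
\]
In conditions on $f$, dots denote derivatives along the passive field.

\begin{definition}\label{def:osc}
Let $\mathcal O$ be the set of $f\in\mathcal S$ such that, after a rational translation and a rational positive scaling of the coordinates, $N$ lies in the interior of the state space and the following hold on $N$ for $i=1,2$:
\begin{enumerate}
\item[(a)] $\dot r_i<0$ where $r_i=3$, and $z^2+|z'|^2$ has negative derivative where it equals $1$;
\item[(b)] $\dot r_i<0$ where $r_i=1$, $\dot r_i>0$ where $r_i=2$, and $\dot\theta_i>0$ where $1\leq r_i\leq2$;
\item[(c)] $0$ is an interior point of the convex hull of $f(x,U)$.
\end{enumerate}
\end{definition}

Condition (c) says that $\max_{u\in U}\langle f(x,u),v\rangle>0$ for every unit vector $v$.

\begin{example}\label{ex:osc}
Let $n=m=5$, write the input as $(u_1,u_2,u_3)\in\C\times\C\times\R$, and consider
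\[
\dot p_i=-(|p_i|^2-2)(|p_i|^2-6)\,p_i+\ii p_i+100u_i\quad(i=1,2),\qquad \dot z=-z+100u_3.
\]
Each unforced oscillator has a stable equilibrium, an unstable cycle of radius $\sqrt2$, and a stable cycle of radius $\sqrt6$. Direct substitution shows that the system belongs to $\mathcal O$.
\end{example}

\begin{lem}\label{lem:dense}
For all $n\geq5$ and $m\geq1$, the set $\mathcal O$ is open and dense in $\mathcal S$.
\end{lem}

\begin{proof}
Conditions (a)--(c) are strict inequalities on compact sets, so $\mathcal O$ is open.

Let $f_0\in\mathcal S$ and $\delta>0$. The passive field points inward, so it has a zero in $\inte X$ by the Poincar\'e--Miranda theorem. Hence there are a rational point $a$ and $\rho\in(0,1)$ such that $\overline{\ball_\rho(a)}\subseteq\inte X$ and $|f_0(x,u)|<\delta$ whenever $|x-a|<\rho$ and $|u|<\rho$. Choose a rational $\sigma>0$ with $a+\sigma N\subseteq\ball_{\rho/2}(a)$.

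Let $g_*$ be the passive field of Example~\ref{ex:osc}, extended by $\dot z'=-z'$, and let $L>\sqrt n\max_N|g_*|$. Choose a continuous $b:U\to\R^n$ with $b(0)=0$ that takes each of the values $\pm Le_1,\dots,\pm Le_n$ somewhere in $\{|u|<\rho/2\}$, where the $e_j$ are the standard basis vectors. Put
\[
f_1(x,u)=\lambda\bigl(g_*((x-a)/\sigma)+b(u)\bigr),
\]
with $\lambda>0$ so small that $|f_1|<\delta$ on $X\times U$. Let $\chi:X\times U\to[0,1]$ be Lipschitz, equal to $1$ where $\max\{|x-a|,|u|\}\leq\rho/2$, and equal to $0$ where this maximum is at least $\rho$. Then $f=(1-\chi)f_0+\chi f_1$ belongs to $\mathcal S$ and is within $2\delta$ of $f_0$. In the coordinates $(x-a)/\sigma$, its passive field on $N$ is a positive multiple of $g_*$, which gives (a) and (b). The choice of $L$ gives (c).
\end{proof}

We need the following standard fact.

\begin{lem}\label{lem:steer}
Let $O\subseteq\inte X$ be open and connected, and suppose that (c) holds on $O$. Then any point of $O$ can be steered within $O$ to any neighborhood of any other point of $O$.
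\end{lem}

\begin{proof}
Let $B\subseteq O$ be a closed ball with center $b$. By compactness there is $c>0$ such that, for each $x\in B$, some $u$ has $\langle f(x,u),b-x\rangle\geq c|b-x|$. Fix $\rho>0$. If $x\in\inte B$ and $|x-b|\geq\rho$, holding this input for a short time, independent of $x$, decreases $|x-b|$ monotonically and by at least a fixed amount. So any point of $\inte B$ can be steered within $B$ into $\ball_\rho(b)$. Any two points of $O$ are joined by a finite chain of such balls, each having its center in the interior of the next.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:generic}
Let $n\geq5$ and $m\geq1$. Every system in the open and dense set $\mathcal O\subseteq\mathcal S$ has a neighborhood $\mathcal N$ for which the following hold:
\begin{enumerate}
\item From $k\in\N$ one can compute a rational specification and a rational $\eta_k>0$ such that, for every $f\in\mathcal N$, each $\eta_k$-variant is solvable for $f$ if and only if $k\in H$.
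\item There are one rational specification and $\eta_*>0$ such that, for every $f\in\mathcal N$ and every $\eta_*$-variant $(\Omega,D,C,T)$, the set $H$ is decidable from a name of $f$ and a name of $\overline{\FR[f;\Omega,D,C]}$. In particular, this closure is noncomputable whenever $f$ is computable.
\end{enumerate}
\end{thm}

\begin{proof}
We work in the coordinates of Definition~\ref{def:osc}. The change of coordinates preserves rational boxes and multiplies margins by a rational constant. Choose a rational $\epsilon\in(0,\frac1{10})$ and a neighborhood $\mathcal N$ of the given system such that every $f\in\mathcal N$ satisfies (a)--(c) and
\begin{equation}\label{eq:shell}
0<100\,\epsilon\,\dot\theta_i<\dot r_i\qquad\text{on the shell }\{x\in N:|r_i-2|\leq3\epsilon\},\quad i=1,2.
\end{equation}

\emph{The specification.} Define the walls
\[
W=\bigcup_{i=1,2}\{x\in N:2\leq r_i\leq2+\epsilon,\ \theta_i=\tfrac12\}.
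\]
Given a machine $M$, let $K$ be its maze and take $\eta$ from Lemma~\ref{lem:sound}. To the sets $\Omega,D,C,T$ assign the cores $K,W,\{\ah\},\{\ain\}$, respectively. Call a specification \emph{admissible} if each of its sets contains the $\eta/5$-neighborhood of its core and lies in the $\eta$-neighborhood of its core.

Using a fine grid, we can compute a rational specification whose sets lie between the $2\eta/5$- and $4\eta/5$-neighborhoods of their cores. All of its $\eta/5$-variants are admissible. It does not depend on $f\in\mathcal N$. Now fix $f\in\mathcal N$ and an admissible specification.

\emph{The counters.} By (a), passive orbits that start in $N$ stay in $N$. By (b), they cross $r_i=2$ only outwards and $r_i=1$ only inwards, and both crossings are transverse. Therefore
\[
\tau_i(x)=\inf\{t\geq0:r_i(\varphi_t(x))\geq2\}
\]
is a continuous function from $N$ to $[0,\infty]$, and it is infinite where $r_i\leq1$.

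Let $c>0$ be a rational lower bound for $\dot\theta_i$ on $\{x\in N:1\leq r_i\leq2\}$. Let $\chi$ be the continuous function that is $0$ on $[0,\frac12]$, $1$ on $[1,\infty)$, and affine in between. Put
\[
\omega_i=\max\{c,\chi(r_i)\dot\theta_i\},\qquad w_i(x)=\int_0^{\tau_i(x)}\omega_i(\varphi_t(x))\,dt .
\]
Since $\omega_i$ is continuous and at least $c$, the function $w_i:N\to[0,\infty]$ is continuous. It is infinite where $r_i=1$ and vanishes exactly where $r_i\geq2$. By \eqref{eq:shell}, $w_i\leq\frac1{100}$ where $r_i\geq2-\epsilon$. If $w_i(x)<\infty$, the orbit has $1<r_i<2$ before time $\tau_i(x)$, and so
\begin{equation}\label{eq:exit}
\theta_i(\varphi_{\tau_i(x)}(x))\equiv\theta_i(x)+w_i(x)\pmod1 .
\end{equation}
With $F_\nu$ as in \eqref{eq:fibre}, we claim that
\begin{equation}\label{eq:key}
M\text{ accepts }\nu\iff\overline{\FR}\cap F_\nu\neq\emptyset.
\end{equation}

\emph{Fail-safe trajectories obey the machine.} Let $x\in\Omega\cap\Safe(D)$ and $w_i(x)<\infty$. The point $\varphi_{\tau_i(x)}(x)$ has $2\leq r_i\leq2+\epsilon$ and is not in $W$. By \eqref{eq:exit}, $\theta_i(x)+w_i(x)\not\equiv\frac12$. So every fail-safe trajectory from $C$ satisfies items (1) and (2) of Lemma~\ref{lem:sound}. If it ends close enough to $F_\nu$, it also satisfies item (3), by continuity of $w$. This proves the implication from right to left in \eqref{eq:key}.

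\emph{Accepting runs can be followed.} Consider the open set
\[
O=\{x\in K_{\eta/5}:w_i(x)<\infty\text{ and }\dz{\theta_i(x)+w_i(x)}<\tfrac15\text{ for }i=1,2\}\subseteq\Omega .
\]
Let $x\in O$. By \eqref{eq:shell}, its passive orbit meets the $i$-th shell during a single time interval, which contains $\tau_i(x)$, and $\theta_i$ changes by at most $0.06$ during that interval. By \eqref{eq:exit}, $\dz{\theta_i}<0.26$ throughout the interval. On the other hand, a point of $N$ within $\eta$ of the $i$-th wall lies in the $i$-th shell and has $\dz{\theta_i}>0.4$. Hence $O\subseteq\Safe(D)$.

If $M$ accepts $\nu$, the set $Z$ of Lemma~\ref{lem:complete} lies in one component of $O$ and contains $\ah\in C$. Lemma~\ref{lem:steer} gives $Z\subseteq\overline{\FR}$. This completes the proof of \eqref{eq:key}.

\emph{Conclusion.} For item (1), take $M=M_k$ and $\eta_k=\eta/5$. If $M_k$ accepts $0$, then $\overline{\FR}$ meets $F_0=\{\ain\}$. Since $T$ is a neighborhood of $\ain$, the specification is solvable. Conversely, a fail-safe trajectory from $C$ to $T$ ends with $r_i>2-\epsilon$, hence with $w_i\leq\frac1{100}$. Lemma~\ref{lem:sound} then shows that $M_k$ accepts $0$.

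For item (2), take $M=M_*$ and $\eta_*=\eta/5$. For $x\in Q$ and an integer $j\geq0$,
\begin{align*}
w_i(x)<j&\iff r_i(\varphi_t(x))>2\text{ and }\textstyle\int_0^t\omega_i(\varphi_s(x))\,ds<j\text{ for some rational }t>0,\\
w_i(x)>j&\iff r_i(\varphi_t(x))<2\text{ and }\textstyle\int_0^t\omega_i(\varphi_s(x))\,ds>j\text{ for some rational }t>0.
\end{align*}
So $x\notin F_\nu$ is semi-decidable on $Q$ from $\nu$ and a name of $f$. By \eqref{eq:key}, Lemma~\ref{lem:oracle} applies with $G_k=F_{(2^k,0)}$ and $R=\overline{\FR}$.
\end{proof}

It follows that the algorithm of \cite{neumann}, which decides every stable instance of the escape problem, has no counterpart here, not even locally.

\begin{cor}
Let $n\geq5$, $m\geq1$, and let $\mathcal V$ be any nonempty open subset of $\mathcal S$. Then $\mathcal V$ contains a polynomial system $f$ with rational coefficients for which no algorithm decides solvability of all rational specifications that form a stable instance with $f$.
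\end{cor}

\begin{proof}
By Lemma~\ref{lem:dense} and the Weierstrass theorem, $\mathcal V\cap\mathcal O$ contains a polynomial system with rational coefficients. The instances in item (1) of Theorem~\ref{thm:generic} are stable, and deciding them would decide $H$.
\end{proof}

The next result connects this with the condition studied in \cite{FL}. A continuous map $h:X\to X$ is \emph{chain reachable robust} if, for every $x$, the closure of the orbit of $x$ contains each point that can be reached from $x$, for every $\delta>0$, by a finite sequence with $|x_{k+1}-h(x_k)|<\delta$. For such a map, the orbit closure is computable from $h$ and $x$ \cite{collins05}.

\begin{prop}\label{prop:robust}
Suppose that $f\in\mathcal S$ satisfies (c) on all of $X$ and that $\varphi_1$ is chain reachable robust. Then an algorithm with a name of $f$ decides solvability of every rational specification that forms a stable instance with $f$.
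\end{prop}

\begin{proof}
The closed passive orbit $\Gamma(x)$ is obtained by flowing the closed $\varphi_1$-orbit for times in $[0,1]$. So it is computable from $x$, and in particular continuous in the Hausdorff metric. Hence the sets
\[
P=\{x:\Gamma(x)\cap D=\emptyset\},\qquad P'=\{x:\Gamma(x)\cap\inte D\neq\emptyset\}
\]
are open in $X$ and semi-decidable. We run two searches.

The first looks for a rational polygonal path from $\inte C$ to $\inte T$ in $P\cap\inte\Omega$. Such a path proves solvability, by Lemma~\ref{lem:steer}. If a stable instance is solvable, then so is the variant that enlarges $D$ and shrinks the other sets, and hence such a path exists.

The compact set $Y=\Omega\setminus P'$ contains every fail-safe trajectory. The second search looks for two finite unions of rational open balls that together cover $Y$ and have disjoint closures, one closure missing $C$ and the other missing $T$. Such a cover can be recognized as in Lemma~\ref{lem:oracle}, and it proves unsolvability. By compactness, it exists unless some connected subset of $Y$ meets both $C$ and $T$. In that case, by continuity of $\Gamma$, a small connected neighborhood of this subset is safe for the shrunken set $\{x:\ball_\eta(x)\subseteq D\}$, where $\eta$ is the margin of stability. Lemma~\ref{lem:steer} then gives a solvable $\eta$-variant. So the second search succeeds on every unsolvable stable instance.
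\end{proof}

\section{Persistent Noncomputability in Discrete Time}\label{sec:disc}

In discrete time the curves $s\mapsto f(x,su)$ provide the continuity needed for Lemma~\ref{lem:sound}. The difficulty is to follow an accepting run. Each of these curves has to fit in a very thin corridor, so we can only count on using tiny inputs, and these cannot cancel the passive drift. We get around this with a repelling fixed point. The controller first moves close to the fixed point. While the state drifts outwards, tiny inputs steer the place where it will eventually enter the maze.

\begin{thm}\label{thm:discrete}
Let $X=[-100,100]^6$, $U=[-40,40]^6$, and let $D$ be the half-space where the last coordinate is at least $2$. There are a rational point $x_0$ and a nonempty $C^2$-open set of $C^2$ maps $f:X\times U\to X$ such that, for each of them, $H$ is decidable from a name of $f$ and a name of $\overline{\FR[f;D,x_0]}$. In particular, this closure is noncomputable for every computable $f$ in the open set.
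\end{thm}

\begin{proof}
We write points as $(p_1,p_2,z,y)$ and identify $\R^5$ with $\{y=0\}$. Let $\pi$ be the projection to $\R^5$. Neighborhoods of the sets $K$, $J$ and $W$ below are taken in $\R^5$.

\emph{The system.} Let $K$ be the maze of $M_*$, and take $\eta$ from Lemma~\ref{lem:sound} with $\epsilon=\frac1{10}$. Let $J$ be the segment from $\ah$ to $b=(5,5,0)$. Since $K\cap J=\{\ah\}$, there is $\gamma\in(0,\eta)$ with
\begin{equation}\label{eq:door}
\overline{K_\gamma}\cap\overline{J_\gamma}\subseteq\ball_\eta(\ah).
\end{equation}
With $N=\{r_1,r_2\leq3,\ |z|\leq1\}$, define the closed set
\[
W=\bigl(N\setminus(K\cup J)_\gamma\bigr)\cup\bigcup_{i=1,2}\{2\leq r_i\leq\tfrac52,\ \dz{\theta_i-\tfrac12}\leq\tfrac1{10}\}\subseteq\R^5 .
\]
Let $\alpha:\R^5\to[0,3]$ be smooth, equal to $3$ on $W$ and to $0$ outside $W_{\gamma/2}$.

Let $\rho:[0,\infty)\to[0,4]$ be smooth and nondecreasing, with $\rho(t)=t/2$ on $[0,1]$ and $\rho(t)=t+\frac13$ on $[\frac74,3]$. Let $G:\C\to\C$ replace the radius $t$ by $\rho(t)$ and rotate by $\frac1{100}$ of a turn. Put $o=(5,5,-5,0)$. Let $\lambda:\R^6\to[0,1]$ be smooth, equal to $1$ on $\ball_1(o)$ and to $0$ outside $\ball_2(o)$. Define
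\begin{align*}
g_0(x)&=\lambda(x)\bigl(o+20(x-o)\bigr)+(1-\lambda(x))\bigl(G(p_1),G(p_2),2,\alpha(\pi x)\bigr),\\
f_0(x,u)&=g_0(x)+u,\qquad x_0=o+(b-o)/20 .
\end{align*}
The map $f_0$ takes values in $[-85,85]^6$. We consider all $f$ such that $f-f_0$ and its first two derivatives have norm less than $\mu$. Here $\mu\leq\frac1{100}$ is a positive constant, small enough for the finitely many requirements below.

\emph{The counters.} On $\Pi=X\cap\{z\geq-2\}$ we have $\lambda=0$. So $g$ maps $\Pi$ into $\Pi\cap\{|z-2|<\mu\}$, and $r_i(g(x))$ is within $\mu$ of $\rho(r_i(x))$. In particular, on $\Pi$, the condition $r_i\leq1$ is preserved, and $r_i\geq1.9$ implies $r_i>2$ at the next step. For small $\mu$, the angular increment $\Delta_i(x)=\theta_i(g(x))-\theta_i(x)$ lies in $(\frac1{200},\frac1{50})$ when $x\in\Pi$ and $r_i(x)\geq\frac12$.

Let $\chi$ be as in the proof of Theorem~\ref{thm:generic}. Let $\kappa$ be $1$ on $[0,1.9]$, $0$ on $[2,\infty)$, and affine in between. On $\Pi$ put
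\[
\omega_i=\max\{\tfrac1{200},\chi(r_i)\Delta_i\},\qquad w_i(x)=\sum_{j\geq0}\kappa\bigl(r_i(g^j(x))\bigr)\,\omega_i(g^j(x)).
\]
If $r_i$ never reaches $2$ along the orbit, then it stays below $1.9$ and $w_i(x)=\infty$. Otherwise, let $k$ be the first index with $r_i(g^k(x))\geq2$. The terms with $j\geq k$ vanish, and $\kappa=1$ in the terms with $j<k-1$. Hence
\begin{equation}\label{eq:exit2}
\dz{\theta_i(g^k(x))-\theta_i(x)-w_i(x)}\leq\tfrac1{50}.
\end{equation}
Near such a point, all terms with $j>k$ vanish. As $w_i$ is also lower semicontinuous, it is a continuous function from $\Pi$ to $[0,\infty]$. It is infinite where $r_i=1$, vanishes exactly where $r_i\geq2$, and is at most $\frac1{50}$ where $r_i\geq1.9$.

A partial sum certifies a strict lower bound on $w_i(x)$. A partial sum up to an index with $r_i>2$ certifies a strict upper bound. So $x\notin F_\nu$ is semi-decidable on $Q$ from $\nu$ and a name of $f$. By Lemma~\ref{lem:oracle}, it remains to prove \eqref{eq:key} for the present system.

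\emph{Fail-safe trajectories obey the machine.} Let $x_0,\dots,x_l$ be a sequence of fail-safe steps, with inputs $u_j$, that ends close to $F_\nu$. The set $\Safe(D)$ is forward invariant under $g$. So the curves
\[
s\mapsto g^{l-1-j}(f(x_j,su_j)),\qquad j=0,\dots,l-1,
\]
join up to a path in $\Safe(D)$ from $g^l(x_0)$ to $x_l$. The point $\pi g^l(x_0)$ is outside $K_\gamma$, since $g(x_0)$ is close to $b$ and all later iterates have $z$ close to $2$.

Any $x\in\Pi$ with $\pi x\in W$ is unsafe, because $g(x)\in D$. Follow the path backwards from $x_l$ until its projection first leaves $K_\gamma$. At that moment the projection is in $N$ but in neither $W$ nor $K_\gamma$, so it is in $J_\gamma$. By \eqref{eq:door}, it is in $\ball_\eta(\ah)$. Thus the last part of the path projects into $K_\eta$ and satisfies items (2) and (3) of Lemma~\ref{lem:sound}.

It also satisfies item (1). Indeed, for a point $x$ on this part with $w_i(x)<\infty$, the first iterate with $r_i\geq2$ has $r_i\leq\frac52$. If $\theta_i(x)+w_i(x)\equiv\frac12$, then \eqref{eq:exit2} shows that this iterate projects into $W$, and $x$ would be unsafe. Hence $M_*$ accepts $\nu$.

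\emph{Two open sets of safe points.} Let
\[
O=\{x:\pi x\in(K\cup J)_{\gamma/2},\ |y|<1,\ w_i(x)<\infty,\ \dz{\theta_i(x)+w_i(x)}<\tfrac15\text{ for }i=1,2\}.
\]
We show that $\alpha\circ\pi$ vanishes along the orbit of any $x\in O$, so that $|y|<1$ forever and $x$ is safe. The point $\pi x$ is more than $\gamma/2$ away from $N\setminus(K\cup J)_\gamma$, and later iterates have $z$ close to $2$. Points within $\gamma/2$ of the part of $W$ with index $i$ have $1.9<r_i<2.6$ and $\dz{\theta_i}>0.3$. With $k$ as in \eqref{eq:exit2}, only the iterates with indices $k-1$, $k$ and $k+1$ can have $1.9<r_i<2.6$. These have $\dz{\theta_i}<\frac15+\frac2{50}<0.3$. So $O\subseteq\Safe(D)$. Note that $J\subseteq O$.

Next, the set $E=X\cap\{r_1,r_2>3.2,\ z>-2,\ |y|<1\}$ is safe, because $\alpha\circ\pi=0$ on it and $g(E)\subseteq E$. Let $S$ be the segment from $o+(b-o)/400$ to $b$. Its points are $o+(0,0,t,0)$ with $\frac1{80}\leq t\leq5$. On this line, $g_0$ replaces $t$ by $20t$ when $0\leq t\leq1$, and it maps the points with $1\leq t\leq20$ into $E$. So $g_0^3(S)\subseteq E$, and $y=0$ on the way. By compactness there is $\sigma>0$ such that the neighborhood $S_\sigma\subseteq\R^6$ lies in $\Safe(D)$ for all sufficiently small $\mu$. We also require $901\mu<\sigma$.

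\emph{Steps near the repelling point.} Let $V=\overline{\ball_{15}(o)}$. Its interior contains $K$, $J$ and $S$. On $\ball_1(o)$, the map $g$ is within $\mu$ in $C^2$ of $x\mapsto o+20(x-o)$. By the contraction principle, each $v\in V$ has a unique preimage $\psi(v)$ in $\overline{\ball_{0.8}(o)}$, and $\psi$ has Lipschitz constant at most $\frac1{19}$.

We claim the following. Let $v,v'\in V$, and suppose that all points at distance at most $\mu|v-v'|^2$ from the segment $[v,v']$ are safe. Then for every $k\geq0$,
\begin{equation}\label{eq:step}
\text{there is a fail-safe step from }\psi^{k+1}(v)\text{ to }\psi^k(v').
\end{equation}

To prove this, put $x=\psi^{k+1}(v)$ and $\ell_j=19^{j-k}|v-v'|$ for $0\leq j\leq k$. The chord
\[
c_j(s)=(1-s)\psi^{k-j}(v)+s\psi^{k-j}(v')
\]
has length at most $\ell_j\leq30$. We have $f(x,0)=c_0(0)$, and $D_uf$ is within $\mu$ of the identity. So the contraction principle gives $u$ with $|u|\leq\frac43\ell_0\leq40$ and $f(x,u)=c_0(1)$. Let
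\[
d_j=\max_{0\leq s\leq1}\bigl|g^j(f(x,su))-c_j(s)\bigr| .
\]
We show by induction that $d_j\leq\mu\ell_j^2$. A $C^2$ curve on $[0,1]$ differs from its chord by at most one eighth of the maximum norm of its second derivative. Hence $d_0\leq\mu|u|^2/8\leq\mu\ell_0^2$.

Suppose that $j<k$ and $d_j\leq\mu\ell_j^2$. Then $d_j<0.2$ and $c_j$ lies in $\overline{\ball_{0.8}(o)}$, so the curve $g^j(f(x,su))$ lies in $\ball_1(o)$. On this ball $\|Dg\|\leq21$ and $\|D^2g\|\leq\mu$. Since $c_{j+1}$ is the chord of $g\circ c_j$,
\[
d_{j+1}\leq21d_j+\mu\ell_j^2/8\leq361\,\mu\ell_j^2=\mu\ell_{j+1}^2 .
\]
This completes the induction. The iterates of $f(x,su)$ with index less than $k$ lie in $\ball_1(o)$, which misses $D$. The $k$-th iterate is safe, because $d_k\leq\mu|v-v'|^2$. This proves \eqref{eq:step}.

\emph{Accepting runs can be followed.} Put $v_0=g(x_0)$, so that $x_0=\psi(v_0)$. The points $v_0$ and $\psi^2(v_0)$ are within $\mu$ of the two ends of $S$. Since $901\mu<\sigma$, we may apply \eqref{eq:step} with $v=v_0$ and $v'=\psi^2(v_0)$. This gives fail-safe steps from $\psi^{k+1}(v_0)$ to $\psi^{k+2}(v_0)$ for all $k\geq0$. Hence $\psi^k(v_0)\in\FR$ for every $k\geq1$.

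Suppose that $M_*$ accepts $\nu$, and take $Z$ from Lemma~\ref{lem:complete}. The connected set $[v_0,b]\cup J\cup Z$ lies in the open set $(O\cup S_\sigma)\cap\inte V$, all of whose points are safe. So this open set contains a polygonal path from $v_0$ to a point of $F_\nu$. Subdivide the path by points $v_0,\dots,v_k$ so finely that \eqref{eq:step} applies to each consecutive pair. Then
\[
\psi^k(v_0),\ \psi^{k-1}(v_1),\ \dots,\ \psi(v_{k-1}),\ v_k
\]
is a sequence of fail-safe steps. Therefore $v_k\in\FR\cap F_\nu$, which completes the proof of \eqref{eq:key}.
\end{proof}

Polynomial maps with rational coefficients are dense in the $C^2$ norm, so they are dense in the open set of Theorem~\ref{thm:discrete}.

\section{Discussion and Conclusions}

For fail-safe reachability in continuous time and in dimension at least five, undecidability holds on an open and dense set of systems in the uniform norm. The sets in each instance have positive margins, and no coefficient of the system needs to be exact. The results also show what the necessary condition of \cite{FL} protects against. Under condition (c), chain reachable robustness of the passive dynamics makes all stable instances decidable (Proposition~\ref{prop:robust}), while the two unstable cycles of Example~\ref{ex:osc} already make them undecidable.

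There are three limits to keep in mind. First, our theorems concern fail-safe reachability and say nothing about the unconstrained reachable set. Second, density is proved only in the uniform norm, where the oscillators may have to be inserted at a small scale. In smooth norms the set $\mathcal O$ is still open, but we do not claim that it is dense. Third, we perturb the model, and the perturbed passive dynamics remain deterministic. Our proofs do not cover an unknown time-varying disturbance of fixed size acting after the failure, which could push the state across the thin turns of the corridors. This is why there is no conflict with decidability results based on noise, such as \cite{franzle,asarin}.

We use four dimensions for the counters and a fifth to let the edges of the machine cross. It would be of interest to know the smallest dimension in which Theorem~\ref{thm:generic} has an analogue, and to find conditions on the passive dynamics that allow some unstable behavior and still give decidability.

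\end{document}
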